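# THE BIT COST OF A LIE BRACKET: SHARP MEMORY LAWS FOR REGULAR RESIDUAL LIBRARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error feedback lets a quantized residual computation run much deeper than write-back, provided its carry is free. We determine how many bits must pass between layers when all stored state is charged and every scheme that reads the route once is allowed. We assume smooth operations, a fixed dimension and horizon, and Lie brackets that form a regular frame. The answer is then a formula for each individual library. At depth $D$ and small error $\varepsilon$, a direction of bracket degree $j\ge2$ costs $\frac{j}{j-1}\log_2(1/\varepsilon)$ bits deterministically and $\frac{2j}{2j-1}\log_2(1/\varepsilon)$ bits under randomized root-mean-square error. A direction of degree one costs $\log_2D$ and $2\log_2(1/\varepsilon)$ bits, respectively. For $D\ge\varepsilon^{-2}$, the sum of these costs is optimal up to $O(1)$ bits in the deterministic case and $O(\sqrt{\log(1/\varepsilon)})$ bits in the randomized case. Under an additional bracket condition, a refined law holds down to $\varepsilon\asymp1/D$. At that accuracy, every controllable single-input linear layer on $\mathbb R^n$ with invertible state matrix needs $(n+H_n)\log_2D+O(1)$ bits deterministically, where $H_n$ is the harmonic number. The write-back bound calls for $2n\log_2D$. Thus the useful-depth exponent of free error feedback is approached as $n$ grows, with all stored state charged, and the harmonic overhead cannot be removed.

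## 1 INTRODUCTION

A law relating depth to precision depends on which bits are counted. Patel & Soltanalian (2026) show that a fixed-horizon residual computation with rounding radius $\rho$ has worst-case arithmetic error

$$\Theta(D\rho)\ \text{ under write-back},\qquad \Theta(\rho)\ \text{ under error feedback}. \tag{1}$$

With $\rho\asymp2^{-b}$ and synthesis error of order $1/D$, the useful depths are $2^{b/2}$ and $2^b$ (their Corollaries 9 and 11). The second law assumes an exact carry. Proposition 12 of their arXiv version charges the carry and gives conditions under which write-back wins at equal storage. These results compare two particular schemes.

**The question.** *For a given operation library, how far can any execution scheme improve on write-back once everything it remembers is charged?*

The orders in (1) are the same for every smooth library. The optimal memory is not. It depends on how many commutators are needed to move the state in each direction.

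**Contributions.**

**C1. A lower bound for all single-pass semantics.** For a smooth library, every basis of brackets at the initial state gives a memory lower bound. The costs of its directions add, although they arise on different time scales (Theorem 4).

**C2. A multiscale executor.** For a regular library, we store the state in nested moving coordinate systems and pay for each direction only at the resolution its degree requires (Theorem 5).

**C3. A sharp law for each regular library.** The bounds match when $D\ge\varepsilon^{-2}$. They match for all $D\ge C/\varepsilon$ under a condition that can be checked from the brackets (Theorem 3).

**C4. Exact useful-depth exponents.** We evaluate the law for controllable single-input linear layers and for path signatures. For such linear layers with invertible state matrix, $b$ bits per coordinate support depth $2^{bn/(n+H_n)}$, up to a constant, and no deterministic scheme does better (Corollary 6).

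All logarithms are base two. Constants $c,C$ may depend on the library, the dimension and the initial state, but not on $D$ or $\varepsilon$. Appendices A to D prove Theorems 4 and 5.

## 2 THE MEMORY RESOURCE AND THE BRACKET PROFILE

A *library* consists of smooth fields $F_0,\dots,F_M:\mathbb R\times\mathbb R^n\to\mathbb R^n$, with $M\ge1$, each bounded together with all its derivatives. The unbounded examples below are cut off outside a ball containing their trajectories. Fix $x_0$, and put $h=1/D$ and $t_k=kh$. A *route* $(a_k)\in\{0,\dots,M\}^D$ defines

$$x_{k+1}=x_k+hF_{a_k}(t_k,x_k). \tag{2}$$

**Definition 1** (Execution memory). *An executor of width $W$ has memory sets $V_0,\dots,V_D$ of size at most $W$, a fixed initial memory, arbitrary updates $v_{k+1}=f_k(v_k,a_k)$, and an output $\hat x(v_D)\in\mathbb R^n$.*

- *$B_1(D,\varepsilon)$ is the least $\log W$ for which $|\hat x-x_D|\le\varepsilon$ on every route.*
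- *$B_{1/2}(D,\varepsilon)$ is the least $\log W$ for which some random executor of width $W$ has $\mathbb E|\hat x-x_D|^2\le\varepsilon^2$ on every fixed route.*

This includes write-back, stochastic rounding, shared dither, vector quantization, and error feedback of any order with finite carries. The layer index, the random seed and computation within a layer are free. Past route letters are available only through the memory.

On spacetime, let $X_a=\partial_t+F_a\cdot\nabla$. The *directions of degree one* are $X_a-X_0$ for $1\le a\le M$. The *directions of degree $j+1$* are the brackets $[X_a,Y]$, where $0\le a\le M$ and $Y$ has degree $j$. Directions have no time component, so their values lie in $\mathbb R^n$.

Let $\mathcal K$ be the closure of the set of points $(t,x(t))$, $0\le t\le1$, on switched flow trajectories $\dot x=F_{a(t)}(t,x)$ from $x_0$.

**Definition 2** (Regular library and counter order). *A library is regular if it has directions $Y_1,\dots,Y_n$ of degrees $w_1\le\dots\le w_n$, with $Y_i=X_i-X_0$ for $i\le M$, such that at every point of a neighborhood $\mathcal O$ of $\mathcal K$:*

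1. *the $Y_i$ form a basis of $\mathbb R^n$;*
2. *each direction of degree $j$ lies in the span of $\{Y_i:w_i\le j\}$.*

*It has counter order $J\in\{2,3,\dots\}$ if, on $\mathcal O$, all directions of degrees $2,\dots,J-1$ lie in the span of $\{Y_i:i>M\}$. This order is saturated if some $M$ directions of degree $J$ complete $Y_{M+1},\dots,Y_n$ to a basis at $(0,x_0)$.*

*It has counter order $\infty$ if there are smooth functions $\psi_1,\dots,\psi_M$ on $\mathcal O$ with $X_a\psi_i=\mathbf 1_{a=i}$ and $\psi_i(0,x_0)=0$.*

Every regular library has counter order 2. A higher order means that the state records the number of uses of each operation more faithfully.

## 3 A SHARP LAW FROM THE BRACKET DEGREES

Use $\theta=1$ for deterministic execution and $\theta=\frac12$ for randomized execution. Define

$$\delta_1=\begin{cases}1/D,&\theta=1,\\ \max\{1/D,\varepsilon^2\},&\theta=\tfrac12,\end{cases}\qquad \delta_j=\varepsilon^{j/(j-\theta)}\ \ (j\ge2),\qquad\delta_\infty=\varepsilon. \tag{3}$$

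For a regular library of counter order $J$, put

$$\mathcal B_\theta=M\log\frac1{\min\{\delta_1,\delta_J\}}+\sum_{i>M}\frac{w_i}{w_i-\theta}\log\frac1\varepsilon. \tag{4}$$

**Theorem 3** (Bracket law for memory). *For a regular library of counter order $J$, there are $C,\varepsilon_0>0$ with the following property. Let $C/D\le\varepsilon\le\varepsilon_0$, and suppose that $D\delta_J\ge1$ or that $J$ is saturated. Then, for the respective values of $\theta$,*

$$|B_1-\mathcal B_1|\le C,\qquad \mathcal B_{1/2}-C\sqrt{\log(1/\varepsilon)}\le B_{1/2}\le\mathcal B_{1/2}+C. \tag{5}$$

*The condition $D\delta_J\ge1$ holds whenever $D\ge\varepsilon^{-2}$ or $J=\infty$.*

The two halves hold under weaker hypotheses.

**Theorem 4** (Every bracket basis is an obstruction). *Let a library, not necessarily regular, have $n$ directions of degrees $w_1,\dots,w_n$ that are linearly independent at $(0,x_0)$. There are $C,\varepsilon_0>0$ such that, for $1/D\le\varepsilon\le\varepsilon_0$,*

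$$B_\theta\ge\sum_{i=1}^n\log\frac1{\delta_{w_i}}-\begin{cases}C,&\theta=1,\\ C\sqrt{\log(1/\varepsilon)},&\theta=\tfrac12.\end{cases}$$

**Theorem 5** (Multiscale execution). *For a regular library of counter order $J$, there are $C,\varepsilon_0>0$ such that $B_\theta\le\mathcal B_\theta+C$ for $C/D\le\varepsilon\le\varepsilon_0$ and both values of $\theta$.*

Theorem 3 follows. If $D\delta_J\ge1$, then $\delta_1\le\delta_J$, and we apply Theorem 4 to the regular frame. Otherwise $\delta_J<\delta_1$, and we apply it to the basis supplied by saturation.

The exponents have a simple interpretation. In time $\ell$, a route can move the state by about $\ell^j$ along a direction of degree $j$. An executor that cannot resolve this motion makes $1/\ell$ such errors. They total $\ell^{j-1}$ when aligned and $\ell^{j-1/2}$ when centered and uncorrelated. Setting the total to $\varepsilon$ gives $\ell^j=\delta_j$. The proofs show that an executor needs all these resolutions at the same layer, and that one representation provides them together.

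## 4 LINEAR LAYERS, SIGNATURES, AND USEFUL DEPTH

**Corollary 6** (Harmonic law). *Let $F_a(x)=Ax+ay$ for $a\in\{0,1\}$, where $y,Ay,\dots,A^{n-1}y$ is a basis of $\mathbb R^n$. Fix a sufficiently large constant $K$, let $\varepsilon=K/D$, and let $D\to\infty$. If $A$ is invertible, then*

$$B_1=\Big(n+\sum_{j=1}^n\frac1j\Big)\log D+O(1),\qquad B_{1/2}=\Big(n+\sum_{j=1}^n\frac1{2j+1}\Big)\log D+O\big(\sqrt{\log D}\big).$$

*If $A$ is singular, the same formulas hold with both sums ending at $n-1$.*

*Proof.* Every direction of degree $j$ equals $(-A)^{j-1}y$. So the library is regular with $w_i=i$ and has counter order $n+1$. If $A$ is invertible, then $Ay,\dots,A^ny$ is a basis, and this order is saturated. If $A$ is singular, choose $\eta\ne0$ with $\eta^\top A=0$. The basis assumption forces $\eta^\top y\ne0$, and $\psi_1=\eta^\top(x-x_0)/\eta^\top y$ gives counter order $\infty$. Substitute into (4). □

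Call a depth *useful* if the execution error can be held to $K/D$. For an invertible $A$ and $b$ bits per coordinate, the comparison as $b\to\infty$ is as follows.

| Execution | All stored state charged | Useful depth, up to constants |
|---|---|---|
| Write-back, from (1) | yes | $2^{b/2}$ |
| Error feedback, from (1) | no | $2^b$ |
| Optimal deterministic executor | yes | $2^{bn/(n+H_n)}$ |

The last exponent is about $0.93b$ for $n=64$.

**Corollary 7** (Streaming signatures). *Let $F_0=0$, and let $F_1,\dots,F_M$, $M\ge2$, be the left-invariant generators of the free nilpotent group of step $s$, in exponential coordinates with $x_0=0$. Let $d_j$ be the dimension of its $j$th layer. For $C/D\le\varepsilon\le\varepsilon_0$,*

$$B_1=M\log D+\sum_{j=2}^s\frac{j\,d_j}{j-1}\log\frac1\varepsilon+O(1).$$

*Proof.* The directions of degree $j$ span the $j$th layer, and the first-layer coordinates are counters. Apply Theorem 3 with $J=\infty$. □

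Here $x_D$ is, up to $O(1/D)$, the truncated log-signature of the staircase path described by the route.

The separated classes of Patel & Soltanalian (2026), with finitely many modes, form the commuting case. For $F_0=0$ and either $F_i=\beta_ie_i$ or $F_i=\beta_i(1+x_i)e_i$, with $\beta_i>0$ and $x_0=0$, all degrees are one. The counters are $x_i/\beta_i$ or $\ln(1+x_i)/\beta_i$. Hence $B_1=M\log D+O(1)$ even at a small constant error. The additive case is due to Wang (2024).

## 5 RELATED WORK AND CONCLUSION

**Positioning.** The execution model builds on Soltanalian (2026) and Patel & Soltanalian (2026). Their feedback mechanism comes from sigma–delta quantization (Daubechies & DeVore, 2003).

The closest published lower bound we know is Wang's (2024) tight bound for deterministic approximate counting. Appendix B adapts his rectangle labels and averaged potential; interval labels appeared earlier in Ajtai et al. (2022). His setting has commuting translations and one time scale. We allow nonlinear noncommuting dynamics and obtain a separate cost for each bracket degree.

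Randomized counting goes back to Morris (1978), and Nelson & Yu (2022) determine its bit complexity up to a constant factor. Tracking conditional means, as in Appendix C, is an idea used for the coin problem by Braverman et al. (2020).

Finite-state models of switched systems are constructed by Girard et al. (2010). Delimpaltadakis & Gleizer (2025) prove rate–distortion bounds for abstractions of autonomous systems. Ferrucci et al. (2026) study concise path representations for solving controlled equations. We know of no published memory law in terms of bracket degrees.

The geometric tools are classical: accessibility (Krener, 1974), positive commutator words in the style of Mal'cev (1953), and exponential coordinates (Nagel et al., 1985; Tao & Wright, 2003). We prove the forms we use.

**Conclusion.** For regular libraries, in the range of Theorem 3, bracket degrees determine how much memory execution requires. The result has four limits. Its constants are not uniform in the dimension. It charges persistent state, and does not bound the time or table size of an update. The randomized bounds differ by $O(\sqrt{\log(1/\varepsilon)})$ bits. Finally, we have no matching bounds for nonregular libraries, or for unsaturated libraries when $D\delta_J<1$.

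## A FLOW MAPS AND BRACKET WORDS

Throughout the appendices, $h\le\varepsilon$ and $\varepsilon$ is sufficiently small. The Euler endpoint (2) is within $Ch$ of the endpoint of the exact switched flow. We therefore work with the flow, and let $x_k$ denote its state at time $t_k$. For the lower bounds we assume error $C\varepsilon$. For the upper bound it suffices to attain error $C\varepsilon$, because rescaling $\varepsilon$ by a constant changes (4) by $O(1)$.

Grönwall's inequality gives two facts.

**(G1)** If $\Phi$ is the flow map of a route of duration $\tau\le1$, or its inverse, then $\|\partial_x\Phi-I\|\le C\tau$.

**(G2)** Suppose a path follows the flow of a route except for finitely many jumps. Its distance from the trajectory without jumps is at most $C$ times the largest norm of a partial sum of the jumps so far.

For a word $U$, let $\Phi_U$ be the flow map that starts at a given time $t$ and holds each letter for time $\ell$.

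**Lemma 8** (Bracket words). *For every direction $Y$ of degree $w$, there are words $U,V$ of equal length such that, uniformly in $(t,x)$,*

$$\Phi_U(x)-\Phi_V(x)=\ell^wY(t,x)+O(\ell^{w+1}).$$

*Proof.* For $U=a_1\cdots a_p$, let $\hat U=e^{\ell X_{a_1}}\cdots e^{\ell X_{a_p}}$, a formal series of differential operators. Applied to the coordinate functions, it gives the Taylor series of $\Phi_U$. It suffices to obtain $\hat U-\hat V=\ell^wY+O(\ell^{w+1})$.

For $Y=X_a-X_0$, take $U=a$ and $V=0$. Given a pair for $Y$, write $E=\hat U-\hat V$ and $\hat V=1+\ell S+O(\ell^2)$. Then

$$\begin{aligned}\hat V\hat a\hat U-\hat U\hat a\hat V&=(\hat V\hat a-1)E-E(\hat a\hat V-1)=\ell^{w+1}[S+X_a,Y]+O(\ell^{w+2}),\\ \hat U\hat V-\hat V\hat U&=E(\hat V-1)-(\hat V-1)E=-\ell^{w+1}[S,Y]+O(\ell^{w+2}).\end{aligned}$$

Leading differences of the same order add under concatenation. So the pair $(VaUUV,\ UaVVU)$ works for $[X_a,Y]$. □

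For Theorem 4, change coordinates linearly so that the given directions satisfy $Y_i(0,x_0)=e_i$. Let $U_i,V_i$ be their words, and let $L=\max_a\sup|F_a|$. By Lemma 8 and (G1), we can fix $t_*\in(0,\frac12)$ so small that

$$\Phi(\Phi_{U_i}x)-\Phi(\Phi_{V_i}x)=\ell^{w_i}(e_i+\zeta),\qquad\|\zeta\|_1\le\tfrac12, \tag{6}$$

whenever $0\le t,\ell\le t_*$, $|x-x_0|\le Lt_*$, and $\Phi$ is a flow map or inverse flow map of duration at most $t_*$. We also take $t_*$ small enough that the $Y_i$ remain independent in this region.

## B PROOF OF THE DETERMINISTIC LOWER BOUND

### B.1 A nearly monotone potential

Fix an executor of width $W$, and discard its unreachable memories. For $v\in V_k$, let $S_v$ be the set of states $x_k$ of prefixes that lead to $v$. Continuing two such prefixes by zeros gives the same output. By (G1), $S_v$ has diameter at most $C\varepsilon$.

Let $c_v$ be the center of the smallest axis-parallel box containing $S_v$. Let $\rho_v\le C\varepsilon$ be the sum of its half side lengths.

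**Lemma 9** (Rounding is paid for by box growth). *If $v'=f_k(v,a)$ and $T$ is the corresponding one-layer flow map, then*

$$\|c_{v'}-Tc_v\|_1\le\rho_{v'}-\rho_v+C\varepsilon h.$$

*Proof.* We have $TS_v\subseteq S_{v'}$. On $S_v$, the map $T$ is translation by $Tc_v-c_v$, up to $C\varepsilon h$. Fix a coordinate. Let $\alpha$ and $\beta$ be the signed amounts by which the new box extends beyond the translated old box at its upper and lower ends. Then $\alpha,\beta\ge-C\varepsilon h$. The half length grows by $(\alpha+\beta)/2$, and the centers differ by

$$\frac{|\alpha-\beta|}2=\frac{\alpha+\beta}2-\min\{\alpha,\beta\}.$$

Sum over the coordinates. □

For a constant $C_0$ chosen below, define

$$\phi_k(x)=\max_{v\in V_k}\big(C_0\varepsilon+\rho_v-\|x-c_v\|_1\big)_+.$$

Then $0\le\phi_k\le C\varepsilon$, and every one-layer map satisfies

$$\phi_{k+1}(Tx)\ge\phi_k(x)-C\varepsilon h. \tag{7}$$

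This is trivial if $\phi_k(x)=0$. Otherwise a maximizer $v$ has $\|x-c_v\|_1\le C\varepsilon$. So $\|Tx-Tc_v\|_1\le\|x-c_v\|_1+C\varepsilon h$, and Lemma 9 gives (7).

### B.2 An open reachable set

There is a nonempty open set $\Omega\subset(0,t_*)\times\mathbb R^n$ whose points are reachable from $(0,x_0)$ with $n+1$ constant pieces. We recall Krener's argument. Suppose that a composition of $d\le n$ flows, with small positive durations, parametrizes a $d$-dimensional submanifold. The $X_a$ cannot all be tangent to it everywhere, since they and their brackets span $\mathbb R^{1+n}$. Appending a short flow of a nontangent field raises the dimension by one.

If $(t_k,x)\in\Omega$, rounding the switching times gives a prefix of length $k$ ending within $Ch$ of $x$. Also, $\|y-c_v\|_1\le\rho_v$ for $y\in S_v$. Thus a large $C_0$ makes $\phi_k(x)>0$ at all these points. Let $c_k(x)$ be the center of the first maximizing memory in a fixed ordering.

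Fix a smooth probability density $\chi$ with compact support in $\Omega$. Give pairs $(k,x)$ the measure $d\mu=h\chi(t_k,x)\,dx$. Its total mass is at least $\frac12$ for small $h$.

### B.3 Most points are close to their centers in every direction

Fix $i$ and a small positive multiple $\ell$ of $h$. Let $U=U_i$ and $V=V_i$. They occupy $m$ layers, with $mh\le C\ell$. Define

$$E_i^\pm=\{(k,x):(t_k,x)\in\Omega,\ \pm(c_k(x)-x)_i\ge\ell^{w_i}\}.$$

By (6), the point $x'=\Phi_V^{-1}\Phi_Ux$ equals $x+\ell^{w_i}(e_i+\zeta)$. On $E_i^+$, it is closer than $x$ to $c_k(x)$ by at least $\ell^{w_i}/2$ in the $1$-norm. Apply (7) along $V$ from $x'$ on $E_i^+$, and along $U$ from $x$ elsewhere. This gives

$$\phi_{k+m}(\Phi_Ux)\ge\phi_k(x)+\tfrac12\ell^{w_i}\mathbf 1_{E_i^+}(k,x)-C\varepsilon\ell. \tag{8}$$

Integrate against $\mu$, and substitute $y=\Phi_Ux$ on the left. The map moves points by $O(\ell)$ and has Jacobian $1+O(\ell)$. The new density therefore differs from $\chi(t_{k+m},y)$ by $O(\ell)$, and both vanish outside a fixed bounded set. Since $0\le\phi\le C\varepsilon$, the left side integrates to at most $\int\phi\,d\mu+C\varepsilon\ell$. Exchanging $U$ and $V$ treats $E_i^-$. Hence

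$$\mu(E_i^\pm)\le C\varepsilon\,\ell^{1-w_i}.$$

Choose $\ell=h$ if $w_i=1$. Otherwise, round $(K\varepsilon)^{1/(w_i-1)}$ up to a multiple of $h$, which at most doubles it. For a large constant $K$ and small $\varepsilon$, the $2n$ exceptional sets have total mass at most $\frac14$. In both cases $\ell^{w_i}\le C\delta_{w_i}$.

The remaining pairs have mass at least $\frac14$. At each layer, they are covered by $W$ boxes of volume at most $C\prod_i\delta_{w_i}$. Thus $\frac14\le CW\prod_i\delta_{w_i}$, which proves Theorem 4 for $\theta=1$. □

## C PROOF OF THE RANDOMIZED LOWER BOUND

We use a random route made of independent segments of fixed durations. By averaging over the seed, fix a deterministic executor with mean squared error at most $C\varepsilon^2$ on this route. Call the segment boundaries *cuts*. At a cut $k$, put $c_k=\mathbb E[x_k\mid v_k]$. This is a function of the memory, and $|c_k-x_0|\le Lt_k$. Let $\Phi_{k,l}$ be the random flow map from layer $k$ to layer $l$.

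### C.1 A budget for squared rounding errors

**Lemma 10** (Variance budget). *There is a nondecreasing function $\Psi$ on the cuts, with $0\le\Psi\le C\varepsilon^2$, such that*

$$\mathbb E|c_l-\Phi_{k,l}(c_k)|^2\le\Psi_l-\Psi_k\qquad(k<l).$$

*Proof.* Put $\sigma_k^2=\mathbb E|x_k-c_k|^2$. By independence, $c_k$ is also the conditional mean of $x_k$ given $v_k$ and all later letters. The estimate $\Phi_{k,D}^{-1}(\hat x)$ uses only these data, so $\sigma_k\le C\varepsilon$.

By (G1),

$$x_l-c_l-\zeta=(x_k-c_k)+(\Phi_{k,l}(c_k)-c_l),\qquad|\zeta|\le C(t_l-t_k)|x_k-c_k|.$$

The second term on the right depends only on $v_k$ and later letters. It is therefore orthogonal to the first, and

$$\sigma_k^2+\mathbb E|c_l-\Phi_{k,l}(c_k)|^2\le\sigma_l^2+C\varepsilon^2(t_l-t_k).$$

Take $\Psi_k=\sigma_k^2+C\varepsilon^2t_k$. □

### C.2 A route containing every scale

Let $R=2^{\sqrt{\log(1/\varepsilon)}}$, $\bar w=\max_iw_i$ and $P=\lfloor R/(12n2^{\bar w})\rfloor$. A *type* is a pair of integers $(i,m)$ with

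$$1\le i\le n,\qquad m\ge2w_i,\qquad R^{-m}\ge R^{2n+2}\delta_{w_i}.$$

Since $\varepsilon^2\le\delta_{w_i}\le\varepsilon$, the number $N$ of types satisfies

$$1\le N\le2n\log R,\qquad N\log R\ge\sum_i\log(1/\delta_{w_i})-C\log R. \tag{9}$$

For a type $(i,m)$, obtain $\ell$ by rounding $R^{-m/w_i}\ge h$ up to a multiple of $h$. Then $R^{-m}\le\ell^{w_i}\le2^{\bar w}R^{-m}$. A *segment* of this type draws a uniform digit $g\in\{1,\dots,P\}$. It plays $g$ copies of $U_i$ and then $P-g$ copies of $V_i$, holding each letter for time $\ell$. Its duration is independent of $g$ and is at most $CR^{1-m/w_i}\le C/R$.

Number the types so that their durations satisfy $\tau_1\le\dots\le\tau_N$. Define blocks recursively, writing $|\mathsf B|$ for duration.

- The block $\mathsf B_1$ is a segment of type 1.
- The block $\mathsf B_\alpha$ is a segment of type $\alpha$ followed by $\lceil\tau_\alpha/|\mathsf B_{\alpha-1}|\rceil$ copies of $\mathsf B_{\alpha-1}$.

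These copies fill at least half of $\mathsf B_\alpha$. Moreover,

$$|\mathsf B_\alpha|\le2\tau_\alpha+|\mathsf B_{\alpha-1}|,\qquad\text{so}\qquad|\mathsf B_\alpha|\le2N\tau_\alpha\le t_*/2.$$

The route consists of $\lfloor t_*/|\mathsf B_N|\rfloor$ copies of $\mathsf B_N$ followed by zeros. All digits are independent.

### C.3 One layer must remember a digit of every type

Some copy of $\mathsf B_N$ has $\Psi$-increment at most $C\varepsilon^2$ per unit time. Inside it, some copy of $\mathsf B_{N-1}$ has at most twice that rate. Continue down to $\mathsf B_1$. Let $k_\alpha$ be the start of the chosen $\mathsf B_\alpha$, and let $l$ be the end of the chosen $\mathsf B_1$. These cuts are deterministic, and $k_N<\dots<k_1<l$.

For a type $\alpha=(i,m)$, the definitions give

$$\varepsilon^2\le\delta_{w_i}^{\,2-1/w_i}\le R^{-2m+m/w_i-2n-2}.$$

Lemma 10 and $2^N\le R^{2n}$ now imply

$$\mathbb E|c_l-\Phi_{k_\alpha,l}(c_{k_\alpha})|^2\le C2^NN\varepsilon^2\tau_\alpha\le CNR^{-2m-1}.$$

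By Markov's inequality, with probability at least $1-CN^2/R\ge\frac12$,

$$\|c_l-\Phi_{k_\alpha,l}(c_{k_\alpha})\|_1<R^{-m}/8\qquad\text{for every type }\alpha=(i,m). \tag{10}$$

Leave free the digits of the $N$ segments that start at the cuts $k_\alpha$. Fix all other digits so that at least $P^N/2$ choices of the free digits satisfy (10). We claim that these choices give distinct values of $c_l$.

Take two of them, and let $\alpha=(i,m)$ be the earliest segment where they differ. The routes agree up to $k_\alpha$, so they share $c=c_{k_\alpha}$. Transform one route into the other by exchanging one word $U_{i'}$ or $V_{i'}$ at a time. Equation (6) describes the effect of each exchange on $\Phi_{k_\alpha,l}(c)$.

Let $m_0\le m$ be the least second index among the differing types. The types with index $m_0$ use distinct coordinates, and exchanges within one type have the same sign. Their combined effect thus has $1$-norm at least $R^{-m_0}/2$. All other exchanges contribute at most

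$$\tfrac32\,nP2^{\bar w}\sum_{m'>m_0}R^{-m'}\le R^{-m_0}/4.$$

The two values of $\Phi_{k_\alpha,l}(c)$ are therefore at least $R^{-m}/4$ apart. By (10), the values of $c_l$ differ.

Hence $W\ge P^N/2$. Since $\log P\ge\log R-C$, equation (9) proves Theorem 4 for $\theta=\frac12$. □

## D CONSTRUCTION OF THE MULTISCALE EXECUTOR

### D.1 Coordinates that drift slowly

Put $Y_0=X_0$ and $w_0=1$. Give coordinate $i$ the *level* $\lambda_i=w_i$, except that $\lambda_1=\dots=\lambda_M=J$ when $J<\infty$. On $\mathcal O$, write $[Y_m,Y_k]=\sum_ic^i_{mk}Y_i$.

The Jacobi identity and $[X_a,X_b]=[X_a,X_b-X_0]-[X_0,X_a-X_0]$ show that $[Y_m,Y_k]$ is a linear combination of directions of degree $w_m+w_k$. Definition 2 therefore gives

$$c^i_{mk}=0\quad\text{unless}\quad w_m+w_k\ge\lambda_i. \tag{11}$$

Fix a compact neighborhood $\mathcal K'\subset\mathcal O$ of $\mathcal K$. For $q\in\mathcal K'$, let $z^q=(z_0^q,\dots,z_n^q)$ be the local inverse of $E_q(z)=\exp(\sum_iz_iY_i)q$. These charts exist on balls of a fixed radius and are uniformly smooth in both $q$ and their argument.

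Let $\mathbb B(q,r)$ consist of the endpoints of unit-time curves from $q$ with $\dot p=\sum_lu_lY_l(p)$, where the controls are piecewise constant and $|u_l|\le r^{w_l}$. Let $N(q;r,\rho)$ be its Euclidean $\rho$-neighborhood. A route of duration $r$ from $q$ stays in $\mathbb B(q,r)$. For small radii, $p\in N(q;r,\rho)$ implies

$$q\in N(p;r,2\rho),\qquad N(p;r',\rho')\subseteq N(q;r+r',2\rho+\rho'). \tag{12}$$

Indeed, curves can be reversed, or concatenated with times proportional to their radii. Running the same control from two points at most doubles their distance.

**Lemma 11** (Drift bounds). *For $q\in\mathcal K'$ and small $r,\rho$, on $N(q;r,\rho)$ we have*

$$|z_i^q|\le C(r^{w_i}+\rho),\qquad|Y_lz_i^q-\mathbf 1_{i=l}|\le C(r^{\lambda_i-w_l}+\rho).$$

*Proof.* Define the matrix $G(z)$ by $\partial_{z_l}E_q=\sum_iG_{il}Y_i$. Then $(G^{-1})_{il}=Y_lz_i^q$. The variational equation of the flow shows that $H(u)=uG(uz)$ satisfies

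$$H'=I-\Gamma H,\qquad H(0)=0,\qquad\Gamma_{ik}(u)=\sum_mz_m\,c^i_{mk}(E_q(uz)).$$

Consider the box $|z_m|\le\eta r^{w_m}$, where $r\le1$ and $\eta$ is a small constant. Use a tilde for the conjugation that multiplies entry $(i,k)$ by $r^{w_k-w_i}$. By (11), row $i$ of $\tilde\Gamma$ is $O(\eta r^{\lambda_i-w_i})$. Since $\lambda_i\ge w_i$, the matrix $\tilde H$ is bounded on $[0,1]$. So row $i$ of $\tilde G-I$ is $O(\eta r^{\lambda_i-w_i})$. The same holds for $\tilde G^{-1}-I=(I-\tilde G)\tilde G^{-1}$. For small $\eta$, it follows that

$$|Y_lz_i^q-\mathbf 1_{i=l}|\le r^{\lambda_i-w_l}\quad\text{on the box}.$$

Let $c=\eta/(4n+4)$. While it is in the box, a curve defining $\mathbb B(q,cr)$ has $|\dot z_i|\le2c(n+1)r^{w_i}=\frac12\eta r^{w_i}$. It therefore never leaves the box. Rescaling $r$ proves both bounds for $\rho=0$, and uniform smoothness gives the rest. □

### D.2 Nested anchors

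Let $s=\max\{2,\lambda_1,\dots,\lambda_n\}$. For $2\le j\le s$, let $\ell_j$ be the largest number $2^mh$, with $m\ge0$ an integer, that does not exceed $\varepsilon^{1/(j-\theta)}$. Put $\kappa_j=\delta_j/\ell_j$ and $\ell_{s+1}=1$. For $2\le j\le m\le s$,

$$\delta_j\asymp\ell_j^{\,j}\asymp\varepsilon\ell_j^{\,\theta},\qquad\kappa_m\le C\kappa_j,\qquad\delta_j\le\delta_m\le\varepsilon\le2\ell_2. \tag{13}$$

Divide time into *level-$j$ blocks* of duration $\ell_j$. These partitions are nested.

The executor keeps one anchor $q_j\in\mathcal K'$ for each level $j\ge2$. It uses the spatial coordinates

$$Z_i=z_i^{q_{\lambda_i}}\quad(\lambda_i\ge2),\qquad Z_i=\psi_i\quad(\lambda_i=1),\qquad1\le i\le n.$$

The second case occurs only when $J=\infty$. In that case $Y_l\psi_i=\mathbf 1_{i=l}$, because brackets annihilate the counters.

Suppose all anchors are sufficiently close to a point. Then the spatial Jacobian of $Z$ is close to the inverse of the frame $(Y_1,\dots,Y_n)$. So $Z$ is a chart on a spatial ball of fixed radius, with uniform bounds on its derivatives and those of its inverse. The same is true for any other assignment of nearby anchors to the coordinates.

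Call a spacetime point *$j$-admissible* if it lies in $\mathcal K'$ and in $N(q_m;3\ell_m,\kappa_m)$ for every $m$ with $j\le m\le s$. Write $Q_j=\sum_{i\ge1:\,w_i\le j}w_i$.

**Lemma 12** (Few choices for each anchor). *Fix a time $t$, a level $2\le j\le s$, and anchors $q_{j+1},\dots,q_s$. Let $\mathcal S$ be the set of $(j+1)$-admissible points at time $t$ with $Z_i=0$ whenever $w_i>j$. There is a net $\mathcal N\subseteq\mathcal S$ with*

$$|\mathcal N|\le C(\ell_{j+1}/\ell_j)^{Q_j},\qquad\mathcal S\subseteq\bigcup_{q\in\mathcal N}N(q;2\ell_j,4\delta_j).$$

*Proof.* Call $N(q;\ell_j,\delta_j)$ the cell of $q$. We bound the size of any family in $\mathcal S$ with disjoint cells. A maximal such family has the covering property by (12).

Let $d=\#\{i:w_i>j\}$. A cell contains every $E_q(z)$ with $z_0=0$, $|z_i|\le\ell_j^{w_i}$ for $w_i\le j$, and $|z_i|\le c\delta_j$ otherwise. Its slice at time $t$ thus has volume at least $c\ell_j^{Q_j}\delta_j^d$. This settles $j=s$, where $d=0$.

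Let $j<s$. By (12), the cell of any $q\in\mathcal S$ lies in $N(q_m;4\ell_m,3\kappa_m)$ for each $m>j$. Since $\kappa_{j+1}\asymp\ell_{j+1}^{\,j}$, Lemma 11 gives

$$|z_i^{q_{j+1}}|\le C\ell_{j+1}^{w_i}\qquad(w_i\le j)$$

on the cell. If $w_i=m>j$, then $Z_i(q)=0$. Along a curve defining $\mathbb B(q,\ell_j)$, the function $Z_i$ changes by at most

$$\ell_j^m+C\sum_l\ell_j^{w_l}\big(\ell_m^{m-w_l}+\kappa_m\big)\le C\ell_j\kappa_m\le C\delta_j.$$

So $|Z_i|\le C\delta_j$ on the whole cell. These $n$ functions form a chart that does not depend on $q$. All the slices therefore lie in one set of volume at most $C\ell_{j+1}^{Q_j}\delta_j^d$. Divide the two volumes. □

Fix one net for every choice of the data in Lemma 12.

### D.3 The update and its memory

Between layers, the executor holds the anchors and a current point satisfying

$$Z\in(\gamma\mathbb Z)^M\times\{0\}^{n-M},\qquad\gamma=\frac h{\lceil h/\delta_J\rceil}\asymp\min\{h,\delta_J\}. \tag{14}$$

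To *shift* a coordinate means to change that $Z_i$ while fixing the time and all other coordinates. On reading a letter $a$, the executor takes three steps.

1. Advance the current point by the exact flow. Shift each $Z_i$ to its previous value plus $h\mathbf 1_{a=i}$. If no block ends now, the layer is finished. Otherwise, let $m$ be the highest level whose block ends.
2. In the randomized case only, shift each coordinate with $2\le\lambda_i\le m$ by $-\xi_i$, defined below. This *closes* its block.
3. For $j=m,m-1,\dots,2$, replace $q_j$ by a net point $q$ such that the current point lies in $N(q;2\ell_j,4\delta_j)$. Then shift each coordinate of level $j$ to the nearest value allowed by (14). This *opens* its next block.

Initially, set all anchors to $(0,x_0)$ and run step 3 with $m=s$. The output is the final current point.

The executor *aborts* if the point is not $(j+1)$-admissible when $q_j$ is to be replaced. It also aborts if the point is not 2-admissible after initialization or after a layer. It then enters an absorbing state and outputs $x_0$.

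Step 3 is well defined: when $q_j$ is replaced, all $Z_i$ with $w_i>j$ are already zero. Coordinates of level one are never shifted. For a coordinate of level $j\ge2$, Lemma 11 and $\gamma\le\delta_J$ give

$$|\text{step-1 shift}|\le C\kappa_jh,\qquad|\text{opening shift}|\le C\delta_j. \tag{15}$$

To define $\xi_i$, sample one of these shifts in the current block. Choose the opening shift with probability $\pi=\frac12$, and each step-1 shift with probability $\pi=h/(2\ell_j)$. By (15), its signed size $u$ satisfies $|u|/\pi\le C_1\delta_j$ for a fixed $C_1$. Store a random sign with mean $u/(\pi C_1\delta_j)$, and let $\xi_i$ be $C_1\delta_j$ times this sign. Thus one stored bit gives an unbiased estimate of the block's total shift before closing. Use independent coins for different coordinates and blocks.

By (13) and (15), the point moves by $O(\varepsilon)$ within a layer. Before an abort, it is therefore always within $C\ell_j$ of each $q_j$. In particular, all the shifts take place inside valid charts.

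We now count memories. The layer index determines the start of every current block. Given the anchors, each of $Z_1,\dots,Z_M$ has at most $C\ell_2/\gamma$ possible values, and these values determine the point. The signs and the abort state cost a constant factor. Since $Q_1=M$, Lemma 12 gives

$$W\le C\Big(\frac{\ell_2}\gamma\Big)^{M}\prod_{j=2}^s\Big(\frac{\ell_{j+1}}{\ell_j}\Big)^{Q_j}\le C\gamma^{-M}\prod_{i>M}\delta_{w_i}^{-1}. \tag{16}$$

### D.4 Error and abort probability

Consider two kinds of time span, each stopped at an abort. The first is the whole computation, for which we put $\tau=1$. The second runs from a choice of $q_m$ to the last admissibility test involving that anchor, and has $\tau=\ell_m$. Let $\Xi$ be the greatest distance during the span between the current point and the exact trajectory restarted at its beginning.

**Lemma 13** (Accumulated shifts). *If $\theta=1$, then $\Xi\le C\varepsilon\tau$. If $\theta=\frac12$, then*

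$$\Pr\{\Xi>C(1+u)\varepsilon\sqrt\tau\}\le Ce^{-u^2}\qquad(u\ge0).$$

*Proof.* By (G2), it suffices to bound partial sums of the displacements caused by shifts of each coordinate.

In a span of the second kind, a coordinate of level $j>m$ receives only step-1 shifts. They total at most $C\kappa_j\ell_m\le C\delta_m\le C\varepsilon\tau^\theta$.

In every other case, the coordinate's level $j$ has $\ell_j\le\tau$. The span contains at most $\tau/\ell_j$ complete blocks of that level and one incomplete block. Each block contributes at most $C\delta_j$ in total length. For $\theta=1$, the sum is at most $C\delta_j\tau/\ell_j\le C\varepsilon\tau$.

Let $\theta=\frac12$. For a block of coordinate $i$, let $\nu$ be column $i$ of $(\partial_xZ)^{-1}$ at its opening shift. Through the closing shift, anchors of level at least $j$ are fixed. The point and the lower anchors vary by $O(\ell_j)$. Hence a shift of signed size $u$ displaces the point by $u\nu+O(\ell_j|u|)$. The complete block contributes

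$$(S-\xi_i)\nu+O(\ell_j\delta_j),$$

where $S$ is the sum of its opening and step-1 shifts.

The block's own coins do not affect the trajectory before it closes. Condition on the coins of all other coordinates and of the earlier blocks of coordinate $i$. This determines whether the block closes before an abort. If it does, it also determines $S$ and $\nu$, and the conditional mean of $\xi_i$ is $S$. Therefore the terms $(S-\xi_i)\nu$, set to zero for blocks that do not close, are martingale differences bounded by $C\delta_j$.

The squares of these bounds sum to at most $C\delta_j^2\tau/\ell_j\le C\varepsilon^2\tau$. The remainder terms and the incomplete block total at most $C\delta_j\le C\varepsilon\sqrt\tau$. The maximal Azuma–Hoeffding inequality, applied to each component, finishes the proof. □

*Proof of Theorem 5.* When $q_m$ is chosen, the point lies in $N(q_m;2\ell_m,4\delta_m)$. By (12), the restarted exact trajectory stays in $N(q_m;3\ell_m,8\delta_m)$ throughout the block. So the tests involving this anchor pass if $\Xi\le\kappa_m/2$. The tests involving $\mathcal K'$ pass if the whole-computation deviation is below a fixed constant.

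For $\theta=1$, Lemma 13 gives deviations at most $C\varepsilon\ell_m\le C\ell_m\kappa_m$ and $C\varepsilon$, respectively. There is no abort, and the final error is at most $C\varepsilon$. Equation (16) gives the claimed memory.

For $\theta=\frac12$, we have $\varepsilon\sqrt{\ell_m}\asymp\ell_m\kappa_m$ and $\ell_m\le\varepsilon^{1/s}$. Apply Lemma 13 with $u=c\varepsilon^{-1/s}$ to the at most $C/\varepsilon$ spans. The abort probability is at most $C\varepsilon^{-1}\exp(-c\varepsilon^{-2/s})\le\varepsilon^2$. An abort causes bounded error. Together with Lemma 13 for the whole computation, this bounds the mean squared error by $C\varepsilon^2$. Equation (16) proves the theorem when $h\ge\varepsilon^2$.

It remains to treat $\theta=\frac12$ and $h<\varepsilon^2$. Group the layers into intervals of duration $h'=h\lfloor\varepsilon^2/h\rfloor\asymp\varepsilon^2$. In each complete group, store the letter at an independent uniformly random position. At the end of the group, feed it to the construction above with step $h'$; that construction does not need $1/h'$ to be an integer. Ignore the last incomplete group. The stored letter multiplies the width by $M+1$.

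Start at the true state at the beginning of a group. The flow of the sampled letter differs from the true flow over the group by

$$h'(F_a-\bar F)+O(h'^2),$$

where $\bar F$ averages the fields of the group's letters, and all fields are evaluated at that starting point. For a fixed route, the first terms are independent, centered and $O(h')$. Doob's inequality and (G2) bound the added root-mean-square error by $C\sqrt{h'}\le C\varepsilon$. Now (16) holds with $\gamma\asymp\varepsilon^2$, as required. □
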